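# The Range Bound for Sphered Support Vector Machines by Counting Error Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the "Range Bound" of Hochreiter, Mohr, and Obermayer, with half the stated value. We add a few examples to the training set and count in two ways the subsets on which a linear classifier can err. The proof needs no concentration inequality, no random swapping, no estimate of the support, and no union over margins or output ranges. The same count also covers the rejection of outliers. We take the function class in the bound to consist of clipped linear functions, and we show that the statement is false without clipping.

## 1 Introduction

Margin bounds for support vector machines (SVMs) usually compare the margin $\gamma$ with the radius of the data. Theorem 1 in (Hochreiter et al., 2006), the Range Bound, compares it with the largest output $m$ on the training set. It is the motivation for the sphered SVM. Its proof imports a margin bound (Shawe-Taylor et al., 1998) and a support estimate (Schölkopf et al., 2001), matches their covering radii, and combines their confidences. How much of this is needed?

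We know of no other proof of the Range Bound itself, but there are shorter routes to bounds of its type. The classical one (Vapnik and Chervonenkis, 1971; Blumer et al., 1989) draws a second sample, bounds a binomial tail, and permutes the two samples at random. The shortest version known to us is the proof of inequality (4) in (Portier, 2026). It replaces the tail estimate by Markov's and Jensen's inequalities, and then computes an exponential moment under random swaps of paired examples.

These arguments must keep track of how many new examples are misclassified. We draw only $k$ new examples and ask that *all* of them be misclassified. The probability of this is a $k$-th power, and the rest is counting.

This device is not ours. It appears as the "factorial ghost identity", eq. (4.3) in (Hanneke and Kontorovich, 2026), together with the binomial estimate used below. A related moment computation is in (Campi and Garatti, 2008). Hanneke and Kontorovich treat the hard margin SVM solution. They observe that different error sets force separated outputs, and they count these sets by an entropy induction. Our contribution is to apply the device to all consistent classifiers at once, and to bound the count by the covering number through a single rescaling.

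Section 2 states the setting, and Section 3 contains the whole proof. Section 4 treats rejections and other function classes.

## 2 The Range Bound

### 2.1 Classifiers and Covering Numbers

Let $P$ be a Borel distribution on $\mathcal X\times\{-1,+1\}$ with $\mathcal X\subseteq\mathbb R^N$, and let $0<\delta<1$. The training examples $(x^i,y_i)$, $1\le i\le L$, are drawn i.i.d. from $P$.

Let $\mathcal F$ be the class of functions $f(x)=\langle w,x\rangle+b$. Everything below also holds if $b=0$ is imposed throughout. We say that $f$ *errs* on $(x,y)$ if $yf(x)\le0$, so ties count as errors. The generalization error is
$$\operatorname{er}(f):=P\{yf(x)\le 0\}.$$

For $w\neq0$ put $\hat w:=w/\|w\|$. The function $f$ has *margin* $\gamma>0$ if $y_if(x^i)\ge\gamma\|w\|$ for all $i\le L$. Its *empirical output range* is $m:=\max_{i\le L}|\langle\hat w,x^i\rangle|$.

With the clipping map $\pi(t):=\min\{1,\max\{0,t\}\}$, the linear functions with output range $[0,1]$ are
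$$\mathcal F_0:=\{\pi(\tfrac12+f)\mid f\in\mathcal F\}.\tag{1}$$

The covering number of a class on a finite sample is the least number of open balls of radius $\epsilon$, in the maximum norm, that cover its vectors of values on the sample. The centers are arbitrary. Restricting them to the class would only increase the bounds. We write
$$n(\epsilon):=E\,\mathcal N(\epsilon,\mathcal F_0,2L)$$
for the expected covering number on $2L$ i.i.d. examples. It is finite, at least $1$, and nonincreasing in $\epsilon$.

The Range Bound states that, with probability at least $1-\delta$, every $f$ with any margin $\gamma>0$ has generalization error at most
$$\mathcal B:=\frac4L\left(\log_2 n\!\left(\frac{\gamma}{2m+4\gamma}\right)+\log_2\left(\Big(\frac m\gamma+2\Big)\frac{8L}{\delta}\right)\right).\tag{2}$$

The events of the form "there is an $f\in\mathcal F$ such that ..." used below are projections of Borel sets. Hence they are measurable for the completed product measure.

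### 2.2 Clipping

In (Hochreiter et al., 2006), $\mathcal F_0$ is described as a class of linear maps from $\mathcal X$ into $[0,1]$, and clipping is not mentioned. However, no output range is assumed there, and the proof estimates how often a new output leaves the range. Definition (1) makes the truncation of such outputs explicit.

Some such convention is necessary. If $\mathcal F_0$ contains only the linear functions that already lie in $[0,1]$ on all of $\mathcal X$, then the Range Bound is false. It is also false if a fixed bound on $\|w\|$ is added to (1). Appendix A gives a counterexample to both readings, and Section 4.3 gives valid bounds for such classes.

## 3 Proof through Error Sets

**Theorem 1 (Range Bound)** *With probability at least $1-\delta$, every $f\in\mathcal F$ that errs on no training example satisfies*
$$\operatorname{er}(f)\le\frac2L\left\lceil\log_2\frac{n(1/4)}{\delta}\right\rceil.\tag{3}$$
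*If $f$ has margin $\gamma$, the right hand side is at most $\mathcal B/2$.*

**Proof.**

Put $k:=\lceil\log_2(n(1/4)/\delta)\rceil$ and $\eta:=2k/L$. We may assume $k\le L$, since otherwise (3) is trivial. Draw $k$ further examples from $P$.

Call $S\subseteq\{1,\dots,L+k\}$ an *error set* if some $f\in\mathcal F$ errs on exactly the examples with index in $S$. We bound the expected number of error sets from above in Step 1 and from below in Step 2. Step 3 compares the two.

**Step 1: There are at most $n(1/4)$ error sets on average.**

For each error set choose a function $f$ that produces it. Multiply $f$ by a positive number so large that, on the $L+k$ examples, $\pi(\frac12+f)$ equals $0$, $\frac12$, or $1$ according to the sign of $f$. Different error sets now give value vectors at distance at least $\frac12$, so no open ball of radius $\frac14$ contains two of them. The claim follows because $L+k\le2L$ and adding examples cannot decrease a covering number.

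**Step 2: Each set of $k$ indices is an error set with probability at least $p\,\eta^k$.**

Here $p$ is the probability that (3) fails, that is, that some $f$ has no training error although $\operatorname{er}(f)>\eta$. Given such a training set, fix such an $f$. It errs on all $k$ new examples with probability at least $\eta^k$. Thus $\{L+1,\dots,L+k\}$ is an error set with probability at least $p\,\eta^k$. Since the examples are i.i.d., the same holds for every set of $k$ indices.

**Step 3: Comparing both counts.**

Using $\binom{L+k}{k}=\prod_{j=1}^k\frac{L+j}{j}\ge(L/k)^k$, we obtain
$$n(1/4)\ \ge\ \binom{L+k}{k}\,p\,\eta^k\ \ge\ 2^k p.\tag{4}$$
Hence $p\le\delta$, which proves (3). Finally, $\gamma/(2m+4\gamma)\le\frac14$ gives
$$\frac{\mathcal B}{2}\ \ge\ \frac2L\log_2\frac{16\,L\,n(1/4)}{\delta}\ \ge\ \frac{2k}{L}.$$
■

**Closed balls.** If $m>0$, which always holds for $b=0$, the radius in (2) is strictly less than $\frac14$. The bound $\mathcal B/2$ then also holds with covering numbers defined by closed balls.

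**Constants.** The first inequality in (4) holds for all $1\le k\le L$ and all $\eta>0$. For $\eta=k/L$, the estimate $\binom{L+k}{k}\ge L^k/k!$ gives
$$p\ \le\ n(1/4)\,\frac{k!}{k^k}.$$
The factor $k!/k^k\sim\sqrt{2\pi k}\,e^{-k}$ is smaller than the corresponding factor $2^{-k}$ in (Portier, 2026) for all $k\ge6$.

## 4 Rejections and Other Function Classes

The proof of the Range Bound is complete. This section shows that the count also covers two variants of the statement.

### 4.1 The Count at an Arbitrary Scale

**Theorem 2 (Arbitrary Classes)** *Let $\mathcal H$ be a nonempty class of real functions on $\mathcal X\times\{-1,+1\}$ for which the events and covering numbers below are measurable. Put $n_{\mathcal H}(\epsilon):=E\,\mathcal N(\epsilon,\mathcal H,2L)$. With probability at least $1-\delta$, for all $\epsilon>0$ and all $h\in\mathcal H$ with $h\ge2\epsilon$ on the training set,*
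$$P\{h\le0\}\le\frac2L\left\lceil\log_2\frac{L\,n_{\mathcal H}(\epsilon)}{\delta}\right\rceil.\tag{5}$$

**Proof.**

We first fix $\epsilon$ and then let it vary.

**Step 1: One scale.**

For $1\le k\le L$, let $A_{k,\epsilon}$ be the event that some $h\in\mathcal H$ is at least $2\epsilon$ on the training set although $P\{h\le0\}>2k/L$.

On $L+k$ examples, count the sets $S$ of $k$ indices for which some $h\in\mathcal H$ is at most $0$ on $S$ and at least $2\epsilon$ off $S$. Functions belonging to different sets differ by at least $2\epsilon$ on some example. So the expected count is at most $n_{\mathcal H}(\epsilon)$.

As before, the last $k$ indices, and hence any $k$ indices, are counted with probability at least $\Pr(A_{k,\epsilon})(2k/L)^k$. Summing over the $\binom{L+k}{k}\ge(L/k)^k$ sets gives
$$\Pr(A_{k,\epsilon})\le2^{-k}\,n_{\mathcal H}(\epsilon).$$

**Step 2: All scales.**

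Let $A_k$ be the union of the events $A_{k,\epsilon}$ with $n_{\mathcal H}(\epsilon)\le2^k\delta/L$. Each of them has probability at most $\delta/L$, and they grow as $\epsilon$ decreases. Therefore $\Pr(A_k)\le\delta/L$.

Outside $A_1\cup\dots\cup A_L$, inequality (5) holds whenever its rounded logarithm is at most $L$. Otherwise it is trivial. ■

### 4.2 Rejecting Outliers

The proof in (Hochreiter et al., 2006) rejects a point if $|\langle\hat w,x\rangle|\ge m+2\gamma$, and charges half an error for it. We can charge a full error.

**Corollary 3 (Range Bound with Rejection)** *With probability at least $1-\delta$, every $f\in\mathcal F$ with any margin $\gamma>0$ satisfies*
$$\operatorname{er}(f)+P\{|\langle\hat w,x\rangle|\ge m+2\gamma\}\le\mathcal B.$$

**Proof.**

Take $\mathcal H:=\{\min\{g,1-g\}\mid g\in\mathcal F_0\}$. Since $t\mapsto\min\{t,1-t\}$ is $1$-Lipschitz, we have $n_{\mathcal H}\le n$.

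Given $f$, put
$$a:=m+2\gamma,\qquad \epsilon:=\frac{\gamma}{2a},\qquad g(x):=\pi\Big(\frac12+\frac{\langle\hat w,x\rangle}{2a}\Big).$$
The function $h=\min\{g,1-g\}$ vanishes exactly on the rejected points. On the training set it is at least $\frac12-\frac m{2a}=2\epsilon$. Apply Theorems 1 and 2, each with $\delta/2$. Each of the two summands is then at most $\frac2L\log_2(4L\,n(\epsilon)/\delta)\le\mathcal B/2$. ■

### 4.3 Classes without Scale Invariance

Let $\mathcal G$ be any fixed class of functions from $\mathcal X$ to $[0,1]$, subject to the measurability assumption. Apply Theorem 2 to the functions $h(x,y)=y\,(g(x)-\frac12)$ with $g\in\mathcal G$. They have the same covering numbers as $\mathcal G$. With probability at least $1-\delta$, the following hold for all $f$ with $\|w\|=1$ and margin $\gamma$.

**Case (1): $\mathcal G$ contains $\pi\big(\frac12+\frac{f}{m+2\gamma}\big)$.** The corresponding $h$ is at least $\gamma/(m+2\gamma)$ on the training set, and $h\le0$ exactly where $f$ errs. Therefore $\operatorname{er}(f)\le\mathcal B/2$, with $\mathcal G$ in place of $\mathcal F_0$ and the same radius as in (2). So the class need not contain all rescalings of $f$. This one suffices.

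**Case (2): $\mathcal G$ contains the unclipped function $\frac12+\frac f{2a}$.** This is the situation when $|f|\le a$ on all of $\mathcal X$ and $\mathcal G$ is the unclipped class. Now $h\ge\gamma/(2a)$ on the training set, and so
$$\operatorname{er}(f)\le\frac2L\left\lceil\log_2\left(\frac L\delta\,E\,\mathcal N\Big(\frac{\gamma}{4a},\mathcal G,2L\Big)\right)\right\rceil.$$

## 5 Conclusion

The Range Bound follows from the single count (4). The same count accounts for rejected points, with no independence assumption between the two estimates.

The proof also shows a limitation of the statement. The sharper bound (3) does not involve $m/\gamma$, because the covering number of $\mathcal F_0$ already counts all sign patterns of linear functions. An argument for minimizing $m/\gamma$ therefore needs a finer capacity measure than the one in (2).

## A Failure without Clipping or with Bounded Weights

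Let $\mathcal X$ be the unit ball of $\mathbb R^N$ with $N=2L$. Replace $\mathcal F_0$ by any nonempty class of $K$-Lipschitz functions from $\mathcal X$ to $[0,1]$, where $K\ge1$. This includes the unclipped linear functions with values in $[0,1]$, for $K=1$. It also includes the class (1) restricted to $\|w\|\le K$.

Put $r:=1/(25K)$. Draw $y\in\{-1,+1\}$ and $j\in\{1,\dots,N\}$ uniformly and independently, and set $x=y\,r\,e_j$, where $e_j$ is the $j$-th unit vector. This distribution is centered and linearly separable.

Given the training set, let $b=0$. Let $w_j=1$ if the index $j$ was drawn, and $w_j=-1$ otherwise. Then $f$ is correct on the training set with $m=\gamma=r/\sqrt N$. At least half of the indices were not drawn, so $\operatorname{er}(f)\ge\frac12$.

The radius in (2) is $\frac16$. Divide $[0,1]$ into twelve intervals of equal length. If two functions of the class have their values at the origin in the same interval, they differ on the support by at most $\frac1{12}+\frac2{25}<\frac16$. Hence the covering number is at most $12$, even with centers in the class, and
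$$\mathcal B\le\frac4L\log_2\frac{288\,L}{\delta}.$$
For $L=1000$ and $\delta=0.05$ this is less than $0.1$. The bound then fails with probability $1$.
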